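\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\st}{\xrightarrow{d_{st}}}

\title{Limit theorems for the two-step CKLS elasticity estimator:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the two-step estimator of the CKLS elasticity $k_0$ proposed by Ning and Shimizu. Their main theorem asserts a stable central limit theorem with variance $5(1-k_0)/b$, obtained under an auxiliary CIR law and then carried over to the CKLS law. Under the auxiliary law we give a short proof of this statement, based on It\^o's formula for one centered square. Under the CKLS law the statement cannot be proved, because it is false for every admissible parameter. If $k_0>1/2$, the estimator converges to a constant smaller than $1/2$. If $k_0=1/2$, it is consistent but has a different asymptotic variance. Our formula also identifies the term that the estimator omits. Subtracting this term gives a closed-form estimator that is consistent and stably asymptotically normal under the CKLS law, on the whole parameter range and under the original sampling scheme. No change of measure is used.
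\end{abstract}

\noindent\textbf{Keywords} CKLS process $\cdot$ CIR process $\cdot$ elasticity $\cdot$ inconsistency $\cdot$ stable convergence in law

\section{Introduction}
In the short-rate model of Chan, Karolyi, Longstaff and Sanders \cite{CKLS}, volatility is a power of the current rate. The exponent is called the elasticity.

\begin{definition}
Given a Wiener process $W$ and constants $a,b,\sigma>0$, the CKLS process with elasticity $k$ solves
\begin{equation}\label{ckls}
d\lambda_t=(a-b\lambda_t)\,dt+\sigma\lambda_t^{k}\,dW_t,\qquad\lambda_0>0 .
\end{equation}
\end{definition}

\begin{definition}
Given $\alpha,\beta,\gamma>0$, the Cox--Ingersoll--Ross (CIR) process is the nonnegative solution of
\begin{equation}\label{cir}
dX_t=(\alpha-\beta X_t)\,dt+\gamma\sqrt{X_t}\,dW_t,\qquad X_0>0 .
\end{equation}
\end{definition}

The process $\lambda^{2-2k}$ has a square-root diffusion coefficient, and the linear part of its drift has slope $-2b(1-k)$. Ning and Shimizu \cite{NS} therefore estimate $k$ by applying a CIR drift estimator to transformed data. This note determines what their procedure does under the CIR law and under the CKLS law. The closest earlier work falls into two groups.

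\medskip
\noindent(i) \textbf{Regarding drift}, the CIR moment estimator in question was introduced in \cite{DMR}. Prykhodko and Ralchenko \cite{PR} prove its asymptotic normality for continuous and for high-frequency data, and the two explicit CIR variances below are instances of their formula. Moment estimators of the CKLS drift are constructed in \cite{MRD}. Poberezhets and Ralchenko \cite{PoR} prove that these are asymptotically normal, for continuous observations and known elasticity. The proofs in \cite{PR,NS,PoR} expand several time averages and recombine them through a two-dimensional martingale. We also use It\^o's formula, but center first, which leaves one scalar martingale. Deriving moment equations from the generator is a standard idea; see \cite{HS,Kessler}.

\medskip
\noindent(ii) \textbf{Regarding elasticity}, the initial estimators used in \cite{NS} come from \cite{MRD}. The combination of a power map with a Girsanov transformation appears in \cite{LHZ,NS0}. A later paper of Ning and Shimizu \cite{NS2} treats a small-noise model on a fixed horizon with a different, strictly positive CIR benchmark. Our negative results do not concern that paper. We know of no earlier correction of the main theorem of \cite{NS}.

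\section{Assumptions, Main Results and Plan of the Proof}
\subsection{Standing Assumptions}
The hypotheses are those of \cite{NS}.

\begin{assumption}[Parameters]\label{a1}
The constants $a,b,\sigma>0$ are known and $\lambda_0>0$ is fixed. The true elasticity satisfies either $\frac12<k_0<1$, or $k_0=\frac12$ and $2a\ge\sigma^2$.
\end{assumption}

\begin{assumption}[Sampling]\label{a2}
The observation times are $0,\Delta,\dots,n\Delta=T$, where $\Delta=\Delta_n\to0$, $T\to\infty$ and $T\Delta=n\Delta^2\to0$.
\end{assumption}

Throughout, put
\[
\theta=1-k_0,\qquad\beta=2b\theta,\qquad\gamma=2\sigma\theta,\qquad X_t=\lambda_t^{2\theta}.
\]
The scaling constant $L$ of \cite{NS} cancels from the estimator, and we have taken $L=2\theta$. We consider two laws.
\begin{itemize}
\item Under the \emph{CKLS law} $\PP$, the process $\lambda$ solves \eqref{ckls} with $k=k_0$.
\item Under the \emph{auxiliary law} $\QQ$, the process $X$ solves \eqref{cir} with $\alpha=\gamma^2/4$, and $\lambda=X^{1/(2\theta)}$. These are the dynamics in \cite[(3.5)]{NS}. We define $\QQ$ by this equation, not by a density.
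\end{itemize}
The symbols $W$, $\EE$, $o_p$ and $O_p$ refer to the law under discussion. We write $Z_n\st\mathcal N(0,V)$ if
\begin{equation}\label{stable}
\EE[\mathbf 1_Ae^{iuZ_n}]\to\EE[\mathbf 1_A]\,e^{-u^2V/2}\qquad\text{for every event $A$ and every $u\in\mathbb R$.}
\end{equation}
This is stable convergence in law to an independent normal variable. It is unaffected by adding $o_p(1)$ to $Z_n$.

\subsection{Main Result: The Estimator and Its Correction}
\textbf{First step: an initial estimate.} Let $\hat k_{0,n}$ be any statistic with
\begin{equation}\label{pilot}
\hat k_{0,n}-k_0=o_p(T^{-1/2}).
\end{equation}
Section~\ref{s:pilot} proves \eqref{pilot}, under both laws, for the two choices made in \cite{NS}. It is therefore not an additional hypothesis.

\medskip
\noindent\textbf{Second step: moments of the transformed data.} Set $r_n=2-2\hat k_{0,n}$ and
\[
S_n(r)=\frac1n\sum_{i=0}^{n-1}\lambda_{i\Delta}^{r},\qquad C_n(r,s)=S_n(r+s)-S_n(r)S_n(s).
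\]
The estimator of \cite{NS} and its corrected version are, respectively,
\begin{equation}\label{est}
\hat k_n=1-\frac{\sigma^2r_n^2}{4b}\,\frac{S_n(r_n)}{C_n(r_n,r_n)},\qquad
\check k_n=\hat k_n-\frac{ar_n}{2b}\,\frac{C_n(r_n,r_n-1)}{C_n(r_n,r_n)} .
\end{equation}
They may be defined arbitrarily when the denominator vanishes, an event whose probability tends to zero.

\subsection{Main Result: Asymptotic Behavior under the Two Laws}
Let $\pi$ be the invariant distribution of $X$ under the law considered (Lemma~\ref{classical}). Denote its mean by $m$ and its variance by $v>0$, and put
\begin{equation}\label{constants}
k_*=1-\frac{\gamma^2m}{4bv},\qquad V=\frac{\gamma^2}{4b^2v^2}\int x(x-m)^2\,\pi(dx).
\end{equation}
Assumptions \ref{a1}--\ref{a2} are in force in the next three theorems.

\begin{theorem}[The asserted limits hold under the auxiliary law]\label{thQ}
Under $\QQ$, we have $\hat k_n\xrightarrow{p}k_0$ and
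\[
\sqrt{n\Delta}\,(\hat k_n-k_0)\st\mathcal N\Big(0,\frac{5(1-k_0)}b\Big).
\]
\end{theorem}

\begin{theorem}[The same estimator under the CKLS law]\label{thP}
Under $\PP$ the following hold.
\begin{enumerate}
\item[(i)] If $k_0>\frac12$, then $\hat k_n\xrightarrow{p}k_*$ and $k_*<\frac12$. In particular, $\sqrt{n\Delta}\,(\hat k_n-k_0)\to-\infty$ in probability.
\item[(ii)] If $k_0=\frac12$, then $\sqrt{n\Delta}\,(\hat k_n-k_0)\st\mathcal N\big(0,\frac{a+\sigma^2}{2ab}\big)$.
\end{enumerate}
\end{theorem}

Theorems 2.3 and 2.4 of \cite{NS} claim the two conclusions of Theorem~\ref{thQ} under $\PP$. By (i), both claims fail when $k_0>\frac12$. In case (ii), the condition $2a\ge\sigma^2$ bounds the variance by $3/(2b)$, whereas the claimed value is $5/(2b)$. \emph{So the central limit theorem of \cite{NS} is false under $\PP$ at every parameter allowed by Assumption~\ref{a1}.} The following statement replaces it.

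\begin{theorem}[The corrected estimator under the CKLS law]\label{thC}
Under $\PP$, we have $\check k_n\xrightarrow{p}k_0$ and
\[
\sqrt{n\Delta}\,(\check k_n-k_0)\st\mathcal N(0,V).
\]
\end{theorem}

\noindent\textit{Plan of the proof.} One argument serves both laws. It\^o's formula for $(X-m)^2$ writes the error of the continuous-time estimator as an explicit bias plus a scalar martingale (Section~\ref{s:id}). The martingale has a stable normal limit (Section~\ref{s:clt}). One lemma then removes the discretization and plug-in errors (Section~\ref{s:plug}). We need neither Le Cam's lemma, nor a covariance matrix, nor derivatives of the estimator in $k$. Apart from basic stochastic calculus, the only results quoted without proof are the classical facts in Lemma~\ref{classical}.

\section{Dynamics of the Transformed Process}
\subsection{A Common Equation for Both Laws}
Put $\nu=(2k_0-1)/(2\theta)\ge0$, so that $\lambda^{2\theta-1}=X^{-\nu}$. It\^o's formula under $\PP$, and the definition of $\QQ$, give
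\begin{equation}\label{sde}
dX_t=\big(h(X_t)-\beta X_t\big)dt+\gamma\sqrt{X_t}\,dW_t,\qquad
h(x)=\begin{cases}2\theta a\,x^{-\nu}+\theta(2\theta-1)\sigma^2&\text{under }\PP,\\ \gamma^2/4&\text{under }\QQ.\end{cases}
\end{equation}
We speak of the \emph{affine case} when $h$ is a constant $\alpha$. This covers $\QQ$, where $\alpha=\gamma^2/4$, and $\PP$ with $k_0=\frac12$, where $\alpha=a$.

\subsection{Why the Measure Change Fails}
This subsection locates the error in \cite{NS} and is not used later. The proposed density of $\QQ$ in \cite[Theorem 3.1]{NS} is
\[
\Lambda_t=\exp\Big(-\int_0^t\varphi_s\,dW_s-\frac12\int_0^t\varphi_s^2\,ds\Big),\qquad
\varphi_s=\frac a\sigma\lambda_s^{-k_0}-\frac{k_0\sigma}2\lambda_s^{k_0-1}.
\]

\begin{proposition}
For every $t>0$, $\EE^{\PP}[\Lambda_t]<1$.
\end{proposition}
\begin{proof}
Since $\Lambda$ is a positive local martingale, $\EE^\PP[\Lambda_t]\le1$. Suppose equality holds. By Girsanov's theorem, $\widetilde W=W+\int_0^\cdot\varphi_s\,ds$ is a Wiener process on $[0,t]$ under the equivalent probability $\Lambda_t\,d\PP$. It\^o's formula for $Y=\lambda^\theta$ reads $dY_s=-b\theta Y_s\,ds+\sigma\theta\,d\widetilde W_s$. Thus $Y_t$ is a nondegenerate Gaussian variable under the new probability. This contradicts $Y_t>0$ a.s.
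\end{proof}

\begin{remark}[The growing horizon]
The obstruction above is that equivalent measures agree on whether zero can be reached, a principle also noted in \cite[Remark 3.3]{NS2} for another model. There is a second obstruction. Invariance of stable limits requires absolute continuity on one $\sigma$-field carrying all the statistics, and here $T\to\infty$. The invariant distributions under $\PP$ and $\QQ$ differ, so the ergodic theorem makes the two laws mutually singular on the infinite horizon.
\end{remark}

\section{The Continuous-time Counterpart of the Estimator}\label{s:id}
Write $\overline Z=T^{-1}\int_0^TZ_t\,dt$ for the time average of a process $Z$. Define
\[
D_T=\overline{X^2}-\overline X^{\,2},\qquad
\tilde k_T=1-\frac{\gamma^2\,\overline X}{4bD_T},\qquad
B_T=\frac{\overline{Xh(X)}-\overline X\;\overline{h(X)}}{2bD_T}.
\]
By the ergodic theorem, $\overline X\to m$, $D_T\to v$ and $\tilde k_T\to k_*$ almost surely. In the affine case $B_T=0$.

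\subsection{A Martingale Representation of the Error}
\begin{proposition}\label{key}
Let $M_t=\gamma\int_0^t(X_s-m)\sqrt{X_s}\,dW_s$. Under either law,
\begin{equation}\label{rep}
\tilde k_T-B_T-k_0=\frac{M_T}{2bD_TT}+o_p(T^{-1/2}).
\end{equation}
\end{proposition}
\begin{proof}
Let $\mu_t=h(X_t)-\beta X_t$ be the drift. It\^o's formula for $(X-m)^2/2$ gives
\[
\frac{(X_T-m)^2-(X_0-m)^2}{2T}
=\overline{(X-\overline X)\mu}+(\overline X-m)\,\overline\mu+\frac{\gamma^2}2\overline X+\frac{M_T}T .
\]
The moments of $X_t$ are bounded in $t$ (Lemma~\ref{moments}). Hence the left side is $O_p(T^{-1})$, and by It\^o's isometry
\[
\overline\mu=\frac{X_T-X_0}T-\frac\gamma T\int_0^T\sqrt{X_t}\,dW_t=O_p(T^{-1/2}).
\]
As $\overline X\to m$, the product $(\overline X-m)\overline\mu$ is $o_p(T^{-1/2})$. Finally, the definitions and $\beta=2b(1-k_0)$ yield
\[
\overline{(X-\overline X)\mu}+\frac{\gamma^2}2\overline X
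=2bD_TB_T-\beta D_T+2bD_T(1-\tilde k_T)
=-2bD_T(\tilde k_T-B_T-k_0).
\]
Divide by $2bD_T$, which tends to $2bv>0$.
\end{proof}

\subsection{The Limit outside the Affine Case}
The next proof is the classical argument for variance bounds of Chernoff--Cacoullos type \cite{Chernoff,Cacoullos}; see also \cite{Saumard}.

\begin{proposition}\label{bias}
Under $\PP$ with $k_0>\frac12$, we have $k_*<\frac12$.
\end{proposition}
\begin{proof}
We must show that $2bv<\gamma^2m$. Let $\xi,\xi'$ be independent with the invariant density $p_\infty$ of $\lambda$, given in \eqref{dens}. Put $f(x)=x^{2\theta}$ and $G(x)=\int_1^xf'(y)^2dy$. Since $f'$ is strictly monotone, the Cauchy--Schwarz inequality gives
\[
(f(x)-f(y))^2<(x-y)(G(x)-G(y))\qquad(x\ne y).
\]
Evaluating at $(\xi,\xi')$ and taking expectations, we get $v<\operatorname{Cov}(\xi,G(\xi))$.

By \eqref{dens}, $\big(\frac{\sigma^2}2x^{2k_0}p_\infty\big)'=(a-bx)p_\infty$, and $p_\infty$ vanishes faster than any power at $0$ and at $\infty$. Integrating this equation gives $\EE\xi=a/b$. Integrating it by parts against $G$ gives
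\[
b\operatorname{Cov}(\xi,G(\xi))=\frac{\sigma^2}2\,\EE\big[\xi^{2k_0}f'(\xi)^2\big]=2\sigma^2\theta^2\,\EE[\xi^{2\theta}]=\frac{\gamma^2m}2 .\qedhere
\]
\end{proof}

\section{Stable Convergence in Law of the Martingale Term}\label{s:clt}
The following central limit theorem is well known (see \cite{vZ}). We include the usual proof by characteristic functions.

\begin{lemma}\label{mclt}
Let $N$ be a continuous local martingale with $N_0=0$, and suppose $[N]_T/T\xrightarrow{p}w$ for a constant $w$. Then $N_T/\sqrt T\st\mathcal N(0,w)$.
\end{lemma}
\begin{proof}
Fix $u\in\mathbb R$. Let $\rho$ be the first time at which $[N]$ reaches $(w+1)T$, and set
\[
Z^T_t=\exp\Big(\frac{iuN_{t\wedge\rho}}{\sqrt T}+\frac{u^2[N]_{t\wedge\rho}}{2T}\Big).
\]
This is a martingale bounded by $e^{u^2(w+1)/2}$. For fixed $s$ and $A\in\mathcal F_s$, bounded convergence gives $\EE[\mathbf 1_AZ_T^T]=\EE[\mathbf 1_AZ_s^T]\to\EE[\mathbf 1_A]$. Since $\rho>T$ with probability tending to one, the bounded difference $Z_T^T-e^{iuN_T/\sqrt T+u^2w/2}$ tends to zero in probability. This proves \eqref{stable} for $A\in\mathcal F_s$. Approximation in $L^1$ extends it to all bounded $\mathcal F_\infty$-measurable variables in place of $\mathbf 1_A$. Conditioning on $\mathcal F_\infty$ then covers every event.
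\end{proof}

\begin{proposition}\label{cclt}
Under either law, $\sqrt T(\tilde k_T-B_T-k_0)\st\mathcal N(0,V)$. In the affine case,
\begin{equation}\label{Vaff}
V=\frac{1-k_0}b\Big(1+\frac{\gamma^2}\alpha\Big).
\end{equation}
\end{proposition}
\begin{proof}
The ergodic theorem gives $[M]_T/T\to\gamma^2\int x(x-m)^2\pi(dx)=(2bv)^2V$. Apply Lemma~\ref{mclt} to $M/(2bv)$, and use \eqref{rep} and $D_T\to v$.

In the affine case, $\pi$ is the Gamma law with shape $\kappa=2\alpha/\gamma^2$ and scale $\eta=\gamma^2/(2\beta)$. Its mean, variance and third central moment are $\kappa\eta$, $\kappa\eta^2$ and $2\kappa\eta^3$. Thus $\int x(x-m)^2\pi(dx)=(2\kappa+\kappa^2)\eta^3$, and $V=\frac{\gamma^2}{4b^2\eta}(1+2/\kappa)$. This is \eqref{Vaff}.
\end{proof}

\section{Initial Estimators for the Elasticity}\label{s:pilot}
Since $T\Delta\to0$, an error of order $O_p(\sqrt\Delta)$ is enough for \eqref{pilot}.

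\subsection{The Two Estimators Based on Quadratic Variation}
Under either law, $\lambda$ is a $C^1$ function of $X$, and its quadratic variation is $[\lambda]_t=\sigma^2\int_0^t\lambda_s^{2k_0}ds$. With $J_\tau=[\lambda]_{\tau+\Delta}-[\lambda]_\tau$, the estimators of \cite{MRD} used in \cite{NS} are
\[
\hat k_{0,n}^{(1)}=\frac{\log\big(J_\tau/(\sigma^2\Delta)\big)}{2\log\lambda_\tau},\qquad
\hat k_{0,n}^{(2)}=\frac{\log(J_\tau/J_{\tau'})}{2\log(\lambda_\tau/\lambda_{\tau'})}.
\]
Here $\tau,\tau'$ are two distinct fixed times $t_1,t_2$, or grid points converging to them. For the first estimator, $t_1=0$ is allowed only if $\lambda_0\neq1$.

\begin{lemma}\label{pilotlemma}
Under either law, $\hat k_{0,n}^{(\ell)}-k_0=O_p(\sqrt\Delta)$ for $\ell=1,2$.
\end{lemma}
\begin{proof}
By the mean value theorem, $J_\tau=\sigma^2\Delta\lambda_\zeta^{2k_0}$ for some $\zeta\in[\tau,\tau+\Delta]$. Choose $\zeta'$ likewise for $\tau'$. Then
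\[
\hat k_{0,n}^{(1)}=k_0\frac{\log X_\zeta}{\log X_\tau},\qquad
\hat k_{0,n}^{(2)}=k_0\frac{\log X_\zeta-\log X_{\zeta'}}{\log X_\tau-\log X_{\tau'}}.
\]
The transition laws have no atoms. Hence $X_{t_1},X_{t_2}>0$ and the denominators have nonzero limits, almost surely. By \eqref{sde}, Lemma~\ref{moments} and Doob's inequality, $\EE\sup_{t\le s\le t+\Delta}|X_s-X_t|\le C\sqrt\Delta$ uniformly in $t$. So each numerator differs from its denominator by $O_p(\sqrt\Delta)$.
\end{proof}

\subsection{An Estimator Based on the Sample Alone}
The exact increment $J_\tau$ cannot be computed from the discrete sample. To make Theorem~\ref{thC} usable with such data, we add an initial estimator built from squared increments, in the spirit of \cite{GJ}. With $n_1=\lfloor1/\Delta\rfloor$, let $\hat k_{0,n}^{(3)}$ be the smallest minimizer on $[0,1]$ of $|\Psi_n|$, where
\[
\Psi_n(u)=\sum_{i=0}^{n_1-1}\log\lambda_{i\Delta}\,\Big[(\lambda_{(i+1)\Delta}-\lambda_{i\Delta})^2-\sigma^2\Delta\lambda_{i\Delta}^{2u}\Big].
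\]

\begin{lemma}
Under $\PP$, $\hat k_{0,n}^{(3)}-k_0=O_p(\sqrt\Delta)$.
\end{lemma}
\begin{proof}
On $[0,1]$ we have $-\Psi_n'\ge c_n:=2\sigma^2\Delta\sum_{i<n_1}(\log\lambda_{i\Delta})^2\min(1,\lambda_{i\Delta}^2)$. These Riemann sums have an almost surely positive limit. The minimizing property gives $c_n|\hat k_{0,n}^{(3)}-k_0|\le2|\Psi_n(k_0)|$. With $\underline t=\Delta\lfloor t/\Delta\rfloor$, It\^o's formula yields
\[
\Psi_n(k_0)=\int_0^{n_1\Delta}\log\lambda_{\underline t}\,\Big[2(\lambda_t-\lambda_{\underline t})\,d\lambda_t+\sigma^2(\lambda_t^{2k_0}-\lambda_{\underline t}^{2k_0})\,dt\Big].
\]
Stop this integral when $\lambda$ leaves $(1/K,K)$. Its $dt$ and $dW$ integrands then have $L^2$ norm at most $C_K\sqrt\Delta$, so the stopped integral is $O_p(\sqrt\Delta)$. The probability of leaving before time $1$ tends to zero as $K\to\infty$. Hence $\Psi_n(k_0)=O_p(\sqrt\Delta)$.
\end{proof}

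\section{Negligibility of the Discretization and Plug-in Errors}\label{s:plug}
\subsection{Empirical Moments with an Estimated Exponent}
\begin{lemma}\label{replace}
Let $s\in\{2\theta,4\theta\}$; under $\PP$, allow also $s\in\{2\theta-1,4\theta-1\}$. If $s_n-s=o_p(T^{-1/2})$, then
\[
S_n(s_n)=\overline{\lambda^s}+o_p(T^{-1/2}).
\]
\end{lemma}
\begin{proof}
\textit{Step 1 (Exponent).} By Lemma~\ref{moments}, there is $\varepsilon>0$ with $\sup_t\EE\lambda_t^{s\pm2\varepsilon}<\infty$. For $x>0$ and $|u-s|\le\varepsilon$, the mean value theorem and the bound $\varepsilon|\log x|\le\max(x^\varepsilon,x^{-\varepsilon})$ give
\[
|x^u-x^s|\le\varepsilon^{-1}|u-s|\,(x^{s-2\varepsilon}+x^{s+2\varepsilon}).
\]
Average this over the sample, on the event $|s_n-s|\le\varepsilon$. Since $S_n(s\pm2\varepsilon)=O_p(1)$, we obtain $S_n(s_n)-S_n(s)=o_p(T^{-1/2})$.

\textit{Step 2 (Grid).} We have $\lambda^s=X^q$ with $q\in\{1,2,-\nu,1-\nu\}$; in the affine case only $q\in\{0,1,2\}$ occurs. By \eqref{gen} and Lemma~\ref{moments}, the drift and diffusion coefficients of $X^q$ are bounded in $L^2$, uniformly in time. Thus $\EE|X_t^q-X_{i\Delta}^q|\le C\sqrt\Delta$ for $i\Delta\le t\le(i+1)\Delta$. Averaging over $t\in[0,T]$ gives $\EE|S_n(s)-\overline{\lambda^s}|\le C\sqrt\Delta=o(T^{-1/2})$.
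\end{proof}

\subsection{Proof of Theorems \ref{thQ}--\ref{thC}}
\begin{proof}
By \eqref{pilot}, $r_n=2\theta+o_p(T^{-1/2})$. The estimator $\hat k_n$ is a rational function of $r_n$, $S_n(r_n)$ and $S_n(2r_n)$. The estimator $\check k_n$ involves, in addition, $S_n(r_n-1)$ and $S_n(2r_n-1)$. By Lemma~\ref{replace} and the ergodic theorem, these arguments converge in probability to a point at which the denominator $C_n(r_n,r_n)$ takes the value $v>0$. Both functions are Lipschitz near that point. We may therefore replace $r_n$ by $2\theta$, and each empirical moment by its time average, at a cost of $o_p(T^{-1/2})$. Under $\PP$, $h(X)$ equals $2\theta a\lambda^{2\theta-1}$ plus a constant, so this gives
\begin{align}
\hat k_n&=\tilde k_T+o_p(T^{-1/2})&&\text{under $\PP$ and under $\QQ$},\label{f1}\\
\check k_n&=\tilde k_T-B_T+o_p(T^{-1/2})&&\text{under $\PP$}.\label{f2}
\end{align}

Theorem~\ref{thC} follows from \eqref{f2} and Proposition~\ref{cclt}.

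In the affine case $B_T=0$, so \eqref{f1} and Proposition~\ref{cclt} give a stable normal limit for $\sqrt T(\hat k_n-k_0)$ with variance \eqref{Vaff}, and hence consistency. Under $\QQ$ we have $\gamma^2/\alpha=4$, which proves Theorem~\ref{thQ}. Under $\PP$ with $k_0=\frac12$ we have $\gamma^2/\alpha=\sigma^2/a$, which proves Theorem~\ref{thP}(ii).

Finally, Theorem~\ref{thP}(i) follows from \eqref{f1}, the convergence $\tilde k_T\to k_*$ and Proposition~\ref{bias}.
\end{proof}

\begin{remark}[Efficiency]
The correction restores consistency and a normal limit with an explicit variance. It does not make the procedure efficient: by \eqref{pilot}, the initial estimator already converges faster than either estimator in \eqref{est}. The analogous point is made in \cite{NS2} for the small-noise model.
\end{remark}

\begin{thebibliography}{99}
\bibitem{CKLS} K.~C. Chan, G.~A. Karolyi, F.~A. Longstaff and A.~B. Sanders. An empirical comparison of alternative models of the short-term interest rate. \emph{J. Finance} 47, 1992.
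\bibitem{NS} B. Ning and Y. Shimizu. Estimation of the elasticity for CKLS model from high-frequency observations. arXiv:2512.07301, December 2025.
\bibitem{DMR} O. Dehtiar, Y. Mishura and K. Ralchenko. Two methods of estimation of the drift parameters of the Cox--Ingersoll--Ross process: continuous observations. \emph{Comm. Statist. Theory Methods} 51, 2022. arXiv:2005.05262.
\bibitem{PR} O. Prykhodko and K. Ralchenko. Discretization and asymptotic normality of drift parameters estimator in the Cox--Ingersoll--Ross model. \emph{Austrian J. Statist.} 54, 2025.
\bibitem{MRD} Y. Mishura, K. Ralchenko and O. Dehtiar. Parameter estimation in CKLS model by continuous observations. \emph{Statist. Probab. Lett.} 184, 2022. arXiv:2105.13724.
\bibitem{PoR} A. Poberezhets and K. Ralchenko. Asymptotic normality and moment convergence of drift estimators in the CKLS model. arXiv:2612.18404, 2026.
\bibitem{HS} L.~P. Hansen and J.~A. Scheinkman. Back to the future: generating moment implications for continuous-time Markov processes. \emph{Econometrica} 63, 1995.
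\bibitem{Kessler} M. Kessler. Simple and explicit estimating functions for a discretely observed diffusion process. \emph{Scand. J. Statist.} 27, 2000.
\bibitem{LHZ} G. Lan, Y. Hu and C. Zhang. The explicit solution and precise distribution of CKLS model under Girsanov transform. arXiv:1410.2364, 2014.
\bibitem{NS0} B. Ning and Y. Shimizu. From CKLS process to CIR-type process: using a twice-differentiable mapping and generalized Girsanov's theorem. arXiv:2512.12994, 2025.
\bibitem{NS2} B. Ning and Y. Shimizu. Elasticity estimation via the CKLS--CIR transform for small-noise CEV-type diffusions. arXiv:2610.05864, 2026.
\bibitem{Chernoff} H. Chernoff. A note on an inequality involving the normal distribution. \emph{Ann. Probab.} 9, 1981.
\bibitem{Cacoullos} T. Cacoullos. On upper and lower bounds for the variance of a function of a random variable. \emph{Ann. Probab.} 10, 1982.
\bibitem{Saumard} A. Saumard. Weighted Poincar\'e inequalities, concentration inequalities and tail bounds related to the Stein kernels in dimension one. arXiv:1804.03926, 2018.
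\bibitem{vZ} H. van Zanten. A multivariate central limit theorem for continuous local martingales. \emph{Statist. Probab. Lett.} 50:229--235, 2000.
\bibitem{GJ} V. Genon-Catalot and J. Jacod. On the estimation of the diffusion coefficient for multi-dimensional diffusion processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 29, 1993.
\bibitem{AP} L.~B.~G. Andersen and V.~V. Piterbarg. Moment explosions in stochastic volatility models. \emph{Finance Stoch.} 11, 2007.
\bibitem{IM} K. It\^o and H.~P. McKean. \emph{Diffusion Processes and Their Sample Paths}. Springer, 1965.
\bibitem{JYC} M. Jeanblanc, M. Yor and M. Chesney. \emph{Mathematical Methods for Financial Markets}. Springer, 2009.
\end{thebibliography}

\appendix
\section{Preliminaries: Ergodicity and Moments of CKLS and CIR Processes}

\begin{lemma}[Classical facts]\label{classical}
Let Assumption~\ref{a1} hold.
\begin{enumerate}
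\item[(i)] \textbf{Solutions.} Equations \eqref{ckls} (with $k=k_0$) and \eqref{cir} have unique nonexplosive strong solutions, whose transition laws have densities. Under $\PP$, $\lambda$ is strictly positive.
\item[(ii)] \textbf{Invariant laws.} The invariant law of \eqref{cir} is Gamma with shape $2\alpha/\gamma^2$ and scale $\gamma^2/(2\beta)$. Under $\PP$ with $k_0>\frac12$, the invariant density of $\lambda$ is
\begin{equation}\label{dens}
p_\infty(x)\propto x^{-2k_0}\exp\Big\{-\frac2{\sigma^2}\Big(\frac{a\,x^{1-2k_0}}{2k_0-1}+\frac{b\,x^{2-2k_0}}{2-2k_0}\Big)\Big\},\qquad x>0.
\end{equation}
\item[(iii)] \textbf{Ergodic theorem.} For both processes and every positive starting point, the time average of a function integrable under the invariant law converges almost surely to its invariant mean.
\item[(iv)] \textbf{Laplace transform.} With $c_t=\frac{\gamma^2}{2\beta}(1-e^{-\beta t})$, the solution of \eqref{cir} satisfies
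\[
\EE e^{-uX_t}=(1+uc_t)^{-2\alpha/\gamma^2}\exp\Big(-\frac{uX_0e^{-\beta t}}{1+uc_t}\Big),\qquad u\ge0 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See \cite[Propositions 2.1 and 2.2]{AP} for the solutions and invariant laws, \cite[Sections 4.11 and 6.8]{IM} for transition densities and the ergodic theorem, and \cite[Section 6.3]{JYC} for the CIR process.
\end{proof}

The next bounds are also known; compare \cite[Lemma 4.2 and Remark 4.3]{PoR}. We prove them because uniformity in time is essential above.

\begin{lemma}[Moments uniform in time]\label{moments}
We have $\sup_{t\ge0}\EE X_t^q<\infty$ in each of the following cases:
\begin{enumerate}
\item[(a)] $q\ge0$, under either law;
\item[(b)] $q<0$, under $\PP$ with $k_0>\frac12$;
\item[(c)] $-1<q<0$, under $\PP$ with $k_0=\frac12$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textit{Cases (a) and (b).} In (a) it suffices to treat $q\ge\nu+2$. It\^o's formula gives
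\begin{equation}\label{gen}
dX_t^q=g_q(X_t)\,dt+q\gamma X_t^{q-1/2}dW_t,\qquad
g_q(x)=qx^{q-1}\Big(h(x)+\frac{(q-1)\gamma^2}2-\beta x\Big).
\end{equation}
The function $g_q(x)+\beta x^q$ is bounded above by a constant $C>0$. Indeed, in (a) it is bounded near $0$ and tends to $-\infty$ at infinity. In (b) it tends to $0$ at infinity, and near $0$ the negative term $2q\theta a\,x^{q-1-\nu}$ dominates because $\nu>0$. Apply It\^o's formula to $e^{\beta t}X_t^q$, localize, and use Fatou's lemma. This yields $\EE X_t^q\le X_0^q+C/\beta$.

\textit{Case (c).} Here $X$ is a CIR process with $2\alpha/\gamma^2\ge1$. Lemma~\ref{classical}(iv) and $e^{-y}\le(1+y)^{-1}$ give
\[
\EE e^{-uX_t}\le\frac1{1+u(c_t+X_0e^{-\beta t})}\le\frac1{1+cu},\qquad c=\min\Big(X_0,\frac{\gamma^2}{2\beta}\Big).
\]
Therefore $\Gamma(-q)\,\EE X_t^q=\int_0^\infty u^{-q-1}\EE e^{-uX_t}\,du\le\int_0^\infty u^{-q-1}(1+cu)^{-1}du<\infty$.
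\end{proof}

\end{document}
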